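# On the smoothness of Bayes' rule in the hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a prior depends on $d$ hyperparameters and has $s$ derivatives in variation norm. How many derivatives has the posterior? To each model on standard Borel spaces, and each reference prior, we attach an index $\kappa(x)$ between 0 and 1. Among families dominated by the reference prior, the worst-case loss is $\kappa(x)d$ derivatives, at almost every $x$ where the posterior is not a point mass. If in addition the posterior is not absolutely continuous with respect to the prior, then $\kappa=1$ and more can be said. Having $d$ continuous derivatives makes the posterior continuous wherever the marginal likelihood is positive. Having $d-1$ derivatives with modulus $h\log(1/h)$ is not enough in any such model. The logarithm is exact, as is shown by constructing singular measures on the circle whose convolutions have the smallest possible tails.

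## 1. Smoothness of Bayes rules.

A Bayesian who is unsure of the prior will often embed it in a family $\mu_t$, indexed by hyperparameters $t=(t_1,\dots,t_d)$, and watch the posterior move with $t$. Derivatives in $t$ serve as measures of sensitivity. An empirical Bayesian maximizes the marginal likelihood over $t$. Both practices presume that a smooth family of priors gives a smooth family of posteriors. This paper asks how far that is so.

Diaconis and Freedman (1986, Theorem 4 and Appendix B) differentiated the posterior with respect to the prior, for dominated models with bounded likelihood. There the numerator and denominator of Bayes' rule are bounded linear maps, so the posterior is as smooth in $t$ as the prior. They also gave an undominated example in which the posterior can be differentiated along lines, but is not continuous in the prior. Curved finite-dimensional families fall between these two observations.

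Their example already shows what can happen. Work on the real line mod 10, and let $x=\theta\pm1$ with chance $\frac12$ each. Let $\mu_t$ have density proportional to
$$1+|\sin\{\pi(\theta-t)/10\}|^{1/2}.$$
In variation norm, $t\to\mu_t$ has a derivative which is Hölder of order $\frac12$. However, the posterior odds for $x+1$ against $x-1$ have a square-root cusp at $t=x+1$. One derivative has been lost.

It turns out that $d$ hyperparameters can cost $d$ derivatives in this example, although $\theta$ is one-dimensional. No model loses more. The full loss also occurs near a Dirichlet prior with nonatomic base, and for a familiar mixture of two normals. Fractional losses occur in location problems with unbounded densities.

Section 2 computes the loss in general. Section 3 locates the boundary to within a logarithm when the posterior has a singular part. Section 4 reviews related work. The proofs are in three appendices.

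## 2. The number of derivatives lost.

Let $\Theta$ and $\mathcal X$ be Borel subsets of complete separable metric spaces. Let $Q_\theta$ be a probability on $\mathcal X$, Borel in $\theta$; the point $x\in\mathcal X$ stands for the whole sample. Fix a reference prior $\mu$, with marginal $P=\int Q_\theta\,\mu(d\theta)$ and posterior $\mu_x$. "Almost every $x$" refers to $P$. Write
$$Kg(x)=\int g\,d\mu_x .$$
If $g$ is a probability density with respect to $\mu$, then $Kg$ is the $P$-density of the marginal under the prior $g\mu$.

A *family* is a set of priors $\mu_t=f_t\mu$, for $t\in\mathbb R^d$. Any set of priors which is norm continuous in $t$ has this form, with $\mu$ a mixture over rational $t$. Bayes' rule reads
$$\mu_{t,x}=N(t,x)/D(t,x),\qquad N(t,x)=f_t\mu_x,\qquad D(t,x)=Kf_t(x). \tag{2.1}$$
This holds whether or not the model is dominated. For each $t$, these objects may be altered on a null set of $x$; such a choice is a *version*.

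For integer $s\ge0$, the class $C^s$ has its usual meaning. Otherwise it means that the derivatives of order $\lfloor s\rfloor$ are locally Hölder of order $s-\lfloor s\rfloor$. Measures always carry the variation norm. Two definitions are needed, for $\beta\geq0$.

* The posterior is *$C^\beta$ at $x$* if $t\to N(t,x)$ is $C^\beta$ on $\mathbb R^d$. Then the marginal likelihood $D(t,x)$ is $C^\beta$, and so is $\mu_{t,x}$ on the open set where $D(t,x)>0$.
* The posterior is *$\beta$-rough at $x$* if there are a cube $V$ and a bounded continuous $u$ such that $t\to\int u\,d\mu_{t,x}$ is $C^\beta$ on no nonempty open subset of $V$.

Thus the positive results are in norm, while the negative results apply even to posterior expectations.

Next comes the index. For $1<p<\infty$, call a Borel set $R\subset\mathcal X$ *$p$-tame* if, for $\mu$-almost all $\theta$, the restriction of $Q_\theta$ to $R$ has a density $L_\theta$ with respect to $P$, and
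$$\mu\text{-ess sup}_\theta\int_R L_\theta^p\,dP<\infty .$$
Let $T_p$ be the essential union of the $p$-tame sets, that is, a countable union of them with maximal probability. Put
$$\kappa(x)=\inf\{1/p:\ p>1\text{ is rational and }x\in T_p\},$$
with $\kappa(x)=1$ if there is no such $p$. The index does not involve $d$, $s$ or the family.

**THEOREM 1.** *Fix the model, the prior $\mu$, an integer $d\ge1$ and a real $s>0$.*

(a) *Every $C^s$ family has a version such that, for almost every $x$, the posterior is $C^\beta$ at $x$ whenever $0\le\beta<s-\kappa(x)d$.*

(b) *There is a $C^s$ family, with $\mu_t\ge\frac12\mu$, for which every version has the following property. For almost every $x$ such that $\kappa(x)>0$ and $\mu_x$ is not a point mass, the posterior is $\beta$-rough at $x$ whenever $\beta\ge0$ and $\beta>s-\kappa(x)d$.*

Point masses must be excluded in (b): if $\mu_x$ is one, the ratio in (2.1) does not depend on $t$.

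Here are four examples. In the dominated ones, $\ell(\theta,x)$ is the likelihood and $\bar\ell(x)=\int\ell(\theta,x)\,\mu(d\theta)$, so $L_\theta=\ell/\bar\ell$.

**EXAMPLE 1.** If $\ell$ is bounded in $\theta$ for each $x$, then $\kappa=0$. Indeed, the sets where $\bar\ell>0$ and $\operatorname{ess\,sup}_\theta\ell\le k\bar\ell$ are tame for every $p$.

**EXAMPLE 2.** Let $x_i=\theta+\varepsilon_i$ for $i=1,\dots,n$. The errors are independent, with density proportional to $y^{-a}e^{-y}$ on $y>0$, where $0<a<1$. Let $\mu$ be normal. Then $\kappa=a$, whatever $n$ may be. For if $ap<1$, the sets $\{\bar\ell\ge1/k\}$ are $p$-tame. If $ap\ge1$, then $\int\ell^p\,d\mu=\infty$ for every $x$, so $p$-tame sets are null by Fubini's theorem.

**EXAMPLE 3.** Take $n$ observations from $\frac12\mathcal N(0,1)+\frac12\mathcal N(\xi,\tau^2)$, a mixture of the kind considered by Kiefer and Wolfowitz (1956). Let the prior on $(\xi,\tau)$ have a positive density. The model is dominated, but $\kappa=1$. To see this, let $R$ be a bounded set of positive measure on which $\bar\ell$ is bounded. Then
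$$\int_RL_\theta^p\,dP\ge c\,\tau^{-p}\operatorname{Leb}\{x\in R:|x_1-\xi|\le\tau\}.$$
Integrate over $\xi$ in a large fixed interval. The right side gives $2c\,\tau^{1-p}\operatorname{Leb}(R)$, which tends to infinity as $\tau\to0$. So $R$ is not $p$-tame.

**EXAMPLE 4.** By Bayes' theorem, $\mu_x\ll\mu$ for almost every $x$ in a tame set. So $\kappa=1$ almost everywhere that $\mu_x$ has a singular part. This covers the example of Section 1. It also covers sampling from a distribution $F$ which has a Dirichlet prior with nonatomic base (Ferguson, 1973). There, the event $F\{x_1\}>0$ has prior probability 0 and posterior probability 1.

**REMARKS.** (1) The index is unchanged when $\mu$ is replaced by an equivalent prior: intersect the tame sets with sets where the ratio of the two marginals is bounded above and below. So the loss in Example 3 cannot be cured by giving small $\tau$ very little prior weight.

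(2) The family in (b) is made to order, although it is chosen before the data are seen. A particular family may lose less.

(3) Variation norm is restrictive. For instance, changing the nonatomic base of a Dirichlet prior typically produces a singular prior, and such changes are not covered.

## 3. The undominated case.

Theorem 1 is silent at $\beta=s-\kappa(x)d$. For integer orders and posteriors with a singular part, the boundary can be examined more closely.

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$. A family is $C^{m-1,\omega}$ if it is $C^{m-1}$ and its derivatives of order $m-1$ have, locally, modulus of continuity $O(\omega)$. For $\omega(h)=h\log(e/h)$, such a family is $C^s$ for every $s<m$.

**THEOREM 2.** *Fix the model, the prior $\mu$ and integers $m\ge d\ge1$.*

(a) *Every $C^m$ family has a version whose posterior is $C^{m-d}$ at almost every $x$.*

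(b) *Let $\omega(h)=h\log(e/h)$. There is a $C^{m-1,\omega}$ family, with $\mu_t\ge\frac12\mu$, for which every version has the following property. The posterior is $(m-d)$-rough at almost every $x$ such that $\mu_x$ is neither a point mass nor absolutely continuous with respect to $\mu$.*

Take $m=d$. Then $d$ derivatives give continuity in every model. If the last derivative is missed by a logarithm, continuity can fail in every model whose posteriors are singular and not point masses. One might expect the critical modulus to depend on how singular the posteriors are, but a single modulus serves for all of them. The next theorem shows that no smaller one does.

**THEOREM 3.** *Let $\omega$ be a modulus with*
$$\liminf_{h\to0}\frac{\omega(h)}{h\log(1/h)}=0. \tag{3.1}$$
*There is a singular probability $\sigma$ on the circle $\mathbb R/\mathbb Z$, not a point mass, with the following property. Let $x=\theta+\varepsilon$ be a single observation, where $\varepsilon$ has law $\sigma$, and let $\mu$ be uniform. For all integers $m\ge d\ge1$, every $C^{m-1,\omega}$ family has a version whose posterior is $C^{m-d}$ at almost every $x$.*

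Here $\mu_x$ is the law of $x-\varepsilon$, so it is singular and not a point mass. If (3.1) fails, the class $C^{m-1,\omega}$ contains the family of Theorem 2(b). Consequently, *the class $C^{m-1,\omega}$ guarantees $C^{m-d}$ posteriors in some model with singular, nondegenerate posteriors if and only if* (3.1) *holds.*

When (3.1) holds, the answer can depend on the model. In the example of Section 1, rotating a positive density which is a nonconstant step function gives a Lipschitz family whose posterior jumps. This cannot happen in the model of Theorem 3.

The measure $\sigma$ comes from a result which may have independent interest. Let $\lambda$ be uniform measure on the circle.

**THEOREM 4.** *Let $\psi$ be positive and nonincreasing on $[1,\infty)$. There are a singular probability $\sigma$ and a constant $C$ such that*
$$\lambda\{\sigma*g>y\}\le C\,\psi(y)/y\quad\text{for all }y\ge1\text{ and all probability densities }g \tag{3.2}$$
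*if and only if $\int_1^\infty\psi(y)\,dy/y=\infty$.*

The "only if" half is a standard uniform integrability argument. The content is in the construction.

## 4. Related work.

The derivative of Diaconis and Freedman was developed as a diagnostic by Gustafson and Wasserman (1995) and Gustafson (1996). Continuity and Lipschitz bounds are given by Basu, Jammalamadaka and Liu (1998), Sprungk (2020), and Cvetković and Lie (2025). These papers start from a likelihood function. Giordano, Liu, Jordan and Broderick (2023) differentiate a variational approximation with respect to a stick-breaking prior. Owhadi, Scovel and Sullivan (2015) obtain extreme sensitivity from perturbations chosen after the data are seen. I do not know of earlier work on the loss of derivatives.

Theorems 1(a) and 2(a) adapt the classical arguments of Kolmogorov and Sobolev. The main point here is that each model attains the resulting bound. The exhaustion in Lemma B.2 is in the spirit of Nikishin (1970). The link between almost everywhere behavior and the existence of a kernel goes back to Bukhvalov; see Schachermayer (1986). The bad family is a series of Takagi type. In the critical case its $n$th bump has mass of order $1/n$, as in the example of Diaconis and Freedman.

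Bounds like (3.2) were introduced by Talagrand (1989), on the group of coin-tossing sequences. For an average of biased-coin measures he obtained $\psi(y)=\log\log y/\log y$. For a single coin he conjectured $\psi(y)=1/\sqrt{\log y}$. The Gaussian analogue was settled by Eldan and Lee (2018) and Lehec (2016). The conjecture was proved by Lu, Guo and Fang (2026), building on Chen (2025); see also Shaposhnikov (2026). Those results concern particular measures. Theorem 4 determines which rates a singular measure on the circle can have. Its proof uses a Riesz product with random factors.

## APPENDIX A

### Smooth versions of the posterior.

Throughout, $C$ is a constant which may change from line to line. "Density" means probability density.

**LEMMA A.1.** *A set $R$ is $p$-tame if and only if $\int_R(Kg)^p\,dP$ is bounded as $g$ ranges over densities with respect to $\mu$.*

**PROOF.** Let $p'$ be the conjugate exponent. For bounded Borel $v$,
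$$\int_Rv\,Kg\,dP=\int g(\theta)\int_Rv\,dQ_\theta\ \mu(d\theta).$$
By duality, the boundedness is equivalent to the existence of $C$ such that, for each $v$,
$$\Big|\int_Rv\,dQ_\theta\Big|\le C\|v\|_{L^{p'}(P)}\quad\text{for $\mu$-almost all }\theta .$$
The null set can be taken independent of $v$. Indeed, the rational simple functions over a countable generating algebra are dense in $L^{p'}(P+Q_\theta)$ for every $\theta$. By duality again, the condition is equivalent to tameness. □

The numerator $N$ is linear in $f$. By a locally finite smooth partition of unity, it is enough to treat maps $f:\mathbb R^d\to L^1(\mu)$ with compact support. Choose a jointly measurable representative $f(t,\theta)$ which is integrable in $t$ for every $\theta$.

Let $\chi$ be smooth, supported in the unit ball, with integral 1. For $h\le1$, let $f^h$ be the convolution in $t$ of $f$ with $h^{-d}\chi(\cdot/h)$. Each $t$-derivative of $f^h$ is bounded by a multiple of $\int|f(t,\theta)|\,dt$, which is $\mu_x$-integrable for almost every $x$. For such $x$, the map $t\to f^h(t,\cdot)\mu_x$ is $C^\infty$. Given $h_j\downarrow0$, put
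$$v_0=f^{h_0},\qquad v_j=f^{h_j}-f^{h_{j-1}}.$$
Write $|v|_{\beta,x}$ for the $C^\beta$ norm of $t\to v(t,\cdot)\mu_x$.

**LEMMA A.2.** *There is a version whose posterior is $C^\beta$ at $x$ whenever $\sum_j|v_j|_{\beta,x}<\infty$.*

**PROOF.** Where $\sum_j|v_j|_{0,x}<\infty$, put $N(t,x)=\sum_jv_j(t,\cdot)\mu_x$. Elsewhere keep (2.1). This is a version, because for each $t$,
$$\int K|f^{h_j}_t-f_t|\,dP=\|f_t^{h_j}-f_t\|_{L^1(\mu)}\to0 .$$
Now use the completeness of $C^\beta$. □

On an interval of length $l$, a smooth function satisfies $\sup|w|\le l^{-1}\int|w|+\int|w'|$. Apply this to each coordinate in a cube $I$, whose side will be denoted $|I|$. Define
$$G_{I,k}(\theta)=\max_{|\alpha|=k}\sup_{t\in I}|\partial^\alpha v(t,\theta)|,\qquad [v]_k=\max_{|\alpha|=k}\sup_t\|\partial^\alpha v(t,\cdot)\|_{L^1(\mu)} .$$
Integration over $\theta$ gives
$$\int G_{I,k}\,d\mu\le C\sum_{i=0}^d|I|^i\,[v]_{k+i}. \tag{A.1}$$
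On $I$, the $k$th derivatives of $t\to v(t,\cdot)\mu_x$ have norm at most $KG_{I,k}(x)$.

**PROOF OF THEOREM 2(a).** Since $f^h\to f$ in $C^m$, we can choose $h_j$ so that $[v_j]_k\le C2^{-j}$ for $k\le m$. Use (A.1) with one cube containing all the supports. This gives $\int|v_j|_{m-d,x}\,P(dx)\le C2^{-j}$, and Lemma A.2 applies. □

**PROOF OF THEOREM 1(a).** Let $n=\lceil s\rceil$ and $h_j=2^{-j}$. Choose $\chi$ with vanishing moments of orders $1,\dots,n$. For $j\geq1$, the kernel defining $v_j$ annihilates polynomials of degree $n$, and so do its derivatives. Taylor's formula gives $[v_j]_k\le C_k2^{-j(s-k)}$ for all $k$.

Cover the support of $v_j$ by at most $C2^{jd}$ cubes $I$ of side $2^{-j}$. Put $H_I=\sum_{k\le n}2^{j(s-k)}G_{I,k}$. By (A.1), $\int H_I\,d\mu\le C$. Let $R$ be $p$-tame, or else let $p=1$ and $R=\mathcal X$. In either case $\int_R(KH_I)^p\,dP\le C$, so
$$P\{x\in R:\max_IKH_I(x)>j^22^{jd/p}\}\le Cj^{-2}.$$
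By the Borel–Cantelli lemma, for almost every $x\in R$ and all large $j$,
$$|v_j|_{\beta,x}\le Cj^2\,2^{-j(s-d/p-\beta)}.$$
This holds first for integers $\beta\le n$, and then for real $\beta\in[0,n]$ by the mean value theorem. The bound is summable when $\beta<s-d/p$. Only countably many $p$ and $R$ enter the definition of $\kappa$, so Lemma A.2 completes the proof. □

## APPENDIX B

### Families with rough posteriors.

The idea is to attach a small perturbation of the prior to each small cube of hyperparameters. Each perturbation is noticed by only a few $x$. If the perturbations are well chosen, almost every relevant $x$ notices infinitely many.

Give $\Theta$ a compatible, totally bounded metric. Fix finite Borel partitions $\mathcal U_1,\mathcal U_2,\dots$, each refining the last, with mesh tending to 0. For $\mu(U)>0$, let $\mathcal D(U)$ be the set of densities with respect to $\mu$ which vanish off $U$. Put
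$$\Phi(y;R,U)=\sup_{g\in\mathcal D(U)}P\{x\in R:Kg(x)>y\}.$$
For $p\ge1$, let $S(p,U)$ be the essential union of the sets $R$ for which
$$\int_0^\infty y^{p-1}\Phi(y;R,U)\,dy<\infty. \tag{B.1}$$

**LEMMA B.1.** *Fix a finite Borel partition of $\Theta$. Let $S$ be the intersection of the $S(p,U)$ over its cells of positive measure. If $p>1$, almost every $x\in S$ is in $T_p$. If $p=1$, then $\mu_x\ll\mu$ for almost every $x\in S$.*

**PROOF.** The set $S$ is a countable union of sets $R$ satisfying (B.1) for all the cells. Every density is a convex combination of densities carried by the cells. So $\Phi(y;R,\Theta)\le\sum_U\Phi(y;R,U)$, and (B.1) holds with $U=\Theta$. If $p>1$, Lemma A.1 shows that $R$ is $p$-tame.

If $p=1$, the functions $Kg$ are uniformly integrable on $R$. Let $L_k(\theta,x)=\mu_x(U)/\mu(U)$, where $\theta\in U\in\mathcal U_k$; null cells may be ignored. Under $\mu\times P$ on $\Theta\times R$, this is a martingale. It is uniformly integrable, because each $L_k(\theta,\cdot)$ has the form $Kg$. Let $L$ be its limit in $L^1$. For almost every $x\in R$, we have $\mu_x(U)=\int_UL(\theta,x)\,\mu(d\theta)$ for all the cells of all the $\mathcal U_k$. Hence $\mu_x=L(\cdot,x)\mu$. □

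Fix $s>0$ and an integer $r\ge s+1$. Let $\varphi$ be smooth on $\mathbb R^d$, with $0\le\varphi\le1$ and $\varphi(0)=1$, vanishing outside the ball of radius $1/(4r)$. Let $B=\sup|\partial_1^r\varphi|$. Let $b$ be a multiple of $2r$ with $b\ge2B+1$.

In this appendix, a *cube of level $j$* is a closed cell of the grid $b^{-j}\mathbb Z^d$, and a *grid point* is a vertex of some cube. For a cube $I$ with center $z_I$, put $\varphi_I(t)=\varphi((t-z_I)/|I|)$. At a grid point, only finitely many $\varphi_I$ of level $j\geq1$ are nonzero.

**LEMMA B.2.** *Fix $p\geq1$, a set $U$ with $\mu(U)>0$, and a cube $V$. There are $g_I\in\mathcal D(U)\cup\{0\}$, indexed by the cubes $I\subset V$, such that for almost every $x\notin S(p,U)$,*
$$\sup_{I\subset W}|I|^{d/p}Kg_I(x)=\infty\quad\text{for every cube }W\subset V. \tag{B.2}$$

**PROOF.** Fix $W$, a number $M>0$ and a level $j_0$. List the cubes in $W$ of level at least $j_0$ as $I_1,I_2,\dots$, and put $y_n=M|I_n|^{-d/p}$. Let $R_0$ be the complement of $S(p,U)$. Given $R_{n-1}$, choose $g_n\in\mathcal D(U)$ with
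$$P\{x\in R_{n-1}:Kg_n(x)>y_n\}\ge\tfrac12\Phi(y_n;R_{n-1},U).$$
Remove the set on the left from $R_{n-1}$ to get $R_n$, and let $R=\bigcap R_n$. The removed sets are disjoint, and $\Phi$ is monotone in its second argument. So $\sum_n\Phi(y_n;R,U)\le2$.

For large $j$, there are $|W|^db^{jd}$ cubes of level $j$ in $W$. Hence
$$\sum_jb^{jd}\,\Phi(Mb^{jd/p};R,U)<\infty .$$
Since $\Phi$ is nonincreasing in $y$, this implies (B.1). But $R$ is disjoint from $S(p,U)$, so $P(R)=0$. Thus finitely many of the cubes suffice to achieve $\max_I|I|^{d/p}Kg_I>M$ on $R_0$, apart from a set of arbitrarily small probability.

Now list the cubes in $V$ as $W_1,W_2,\dots$, with each appearing infinitely often. At stage $k$, apply the foregoing to $W_k$, with $M=k$ and exceptional probability $2^{-k}$. Take $j_0$ beyond all levels used before. Put $g_I=0$ for cubes which are never used. The Borel–Cantelli lemma gives (B.2). □

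The next lemma rules out cancellation between levels.

**LEMMA B.3.** *Let $0\le\beta\le s$, and let $a_I\ge0$ be finite numbers indexed by the cubes $I\subset W$. Suppose $\sum a_I\varphi_I$ agrees, at the grid points of $W$, with a function which is $C^\beta$ near $W$. Then $a_I/|I|^\beta$ is bounded.*

**PROOF.** Let $\Delta_I$ be the $r$th difference in the first coordinate, starting at $z_I$, with step $|I|/(2r)$. The points involved lie in $I$, and are vertices of cubes of the next level. Hence $|\Delta_I\varphi_I|=1$, and $\Delta_I\varphi_J=0$ unless $J\supset I$. If $J\supset I$, then $|\Delta_I\varphi_J|\le B(|I|/|J|)^r$. Applied to the $C^\beta$ function, $\Delta_I$ gives at most $C|I|^\beta$ in absolute value.

Let $A_j$ be the maximum of $a_I/|I|^\beta$ at level $j$. Since $r-\beta\ge1$,
$$A_j\le C+B\sum_{i<j}b^{-(j-i)}A_i\le C+\tfrac12\max_{i<j}A_i .$$
By induction, $A_j\le2C$. □

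**PROOF OF THEOREMS 1(b) AND 2(b).** Consider the pairs $(p,U)$, where $p\ge1$ is rational and $U$ is a cell of positive measure in some $\mathcal U_k$. Assign to these pairs cubes $V(p,U)\subset[0,1]^d$ of level at least 1, with disjoint interiors. In each, choose the $g_I$ by Lemma B.2. Put $g_I=0$ for all other cubes. Define
$$F_t=1+\sum_{j\ge1}c_j\sum_{I\text{ of level }j}\varphi_I(t)\,g_I,\qquad \mu_t=F_t\mu\Big/\int F_t\,d\mu .$$
For Theorem 1(b), take $c_j=b^{-js}/(2j^2)$. For Theorem 2(b), take $s=m$ and $c_j=b^{-jm}$. In both cases $1\le\int F_t\,d\mu\le2$, so $\mu_t\ge\frac12\mu$.

*The family is smooth.* The bumps of one level have disjoint supports. So the $k$th derivatives of the $j$th term have $L^1(\mu)$ norm at most $C_kc_jb^{jk}$. In the first case, that term has $C^s$ norm $O(j^{-2})$, and the series converges in $C^s$. In the second case the series converges in $C^{m-1}$, and the derivatives of order $m-1$ have modulus at most
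$$C\sum_j\min(b^{-j},h)\le Ch\log(e/h).$$
Division by $\int F_t\,d\mu$ preserves both classes.

*The posterior is rough.* Take any version, and discard a null set of $x$. Then (2.1) holds at all grid points, and every $Kg_I(x)$ is finite. Also, the conclusions of Lemmas B.1 and B.2 hold for all rational $p$, all the $\mathcal U_k$ and all their cells.

Suppose $\mu_x$ is not a point mass. Suppose also that either $p>1$ and $x\notin T_p$, or $p=1$ and $\mu_x$ is not absolutely continuous. For large $k$, no cell of $\mathcal U_k$ has a closure which carries $\mu_x$. By Lemma B.1, one of these cells has $\mu(U)>0$ and $x\notin S(p,U)$. Let $V=V(p,U)$, and let $u(\theta)$ be the distance from $\theta$ to $U$. Then $\int u\,d\mu_x>0$, and $ug_I=0$ for $I\subset V$. So at the grid points of $V$,
$$\int u\,d\mu_{t,x}=\frac{\int u\,d\mu_x}{1+\sum_{I\subset V}a_I\varphi_I(t)}, \tag{B.3}$$
where $a_I=c_jKg_I(x)$ for $I$ of level $j$.

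Suppose the left side of (B.3) is $C^\beta$ on a nonempty open subset of $V$, with $0\leq\beta\le s$. It is positive at grid points, so its reciprocal is $C^\beta$ near some cube $W\subset V$. The finitely many cubes strictly containing $W$ contribute a $C^\infty$ function to the denominator. Lemma B.3 therefore gives
$$\sup_{I\subset W}a_I/|I|^\beta<\infty. \tag{B.4}$$

For Theorem 2(b), take $p=1$ and $\beta=m-d$. Then $a_I/|I|^\beta=|I|^dKg_I(x)$, so (B.4) contradicts (B.2).

For Theorem 1(b), let $\kappa(x)>0$, and let $\beta\geq0$ exceed $s-\kappa(x)d$. It is enough to treat $\beta\le s$. Choose a rational $p>1$ with $1/p<\kappa(x)$ and $\delta=\beta-s+d/p>0$. Then $x\notin T_p$, and
$$a_I/|I|^\beta=\frac{b^{j\delta}}{2j^2}\,|I|^{d/p}Kg_I(x).$$
Again (B.4) contradicts (B.2). □

**REMARK.** In Theorem 2(b) with $m=d$, the proof gives $D(z_I,x)\ge\frac12|I|^dKg_I(x)$. So the marginal likelihood is unbounded on every open subset of $V$. It has no finite local maximum there, although the priors are $C^s$ for every $s<d$.

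## APPENDIX C

### A singular measure with small convolution tails.

The building block is a density which spreads a little mass evenly over many heights, and whose translates are nearly independent in pairs.

**LEMMA C.1.** *Let $n\ge1$ be an integer, and let $0<w\le1/(2n)$. There is a continuous density $\gamma$ on the circle with the following properties.*

(i) $\frac13\le\gamma\le3^n$.

(ii) $\int\sqrt\gamma\,d\lambda\le1-wn/30$.

(iii) *If $\nu$ is a positive measure of mass $A$, and $z>0$, then $\lambda\{\gamma*\nu>A+z\}\le13wA/z$.*

**PROOF.** Let $\xi=2^j$ with chance $w2^{-j}$ for $j=1,\dots,n$, and let $\xi=0$ otherwise. Thus $E\xi=wn$.

Fix a small $\eta>0$, and let $i$ be uniform on the integers mod $q$. For large $q$, there is a function $H$, with values in the range of $\xi$, which has the following property. For every $k\ne0$, the law of $(H(i),H(i+k))$ is within $\eta$ in norm of the law of two independent copies of $\xi$.

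To see this, choose the values of $H$ independently with the law of $\xi$. For given $k$, the frequency of a given pair of values has the right mean. It changes by at most $2/q$ when one value of $H$ is changed. By the bounded differences inequality (McDiarmid, 1989), it deviates from its mean by more than $\epsilon$ with chance at most $2\exp(-q\epsilon^2/2)$. There are fewer than $q(n+1)^2$ frequencies, so a suitable $H$ exists.

Fix this $H$; from now on only $i$ is random. Let $c=EH$ and $\gamma_0=1-c+H$. If $\eta$ is small, then
$$\tfrac{24}{25}wn\le c\le\tfrac23,\qquad \Pr(H=2^j)\le2w2^{-j},\qquad 3\eta4^n\le w^2 .$$
So $\gamma_0$ satisfies (i). Also $(\sqrt{\gamma_0}-1)^2\ge H/12$, whence
$$E\sqrt{\gamma_0}=1-\tfrac12E(\sqrt{\gamma_0}-1)^2\le1-wn/25 .$$
Summing geometric series shows that, for $v>0$,
$$\Pr(H>v)\le4w/v,\qquad E\min(H,v)^2\le8wv .$$

Let $a_k\ge0$ have sum 1. We claim that
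$$\Pr\Big\{\sum_ka_k\gamma_0(i-k)>1+z\Big\}\le13w/z. \tag{C.1}$$
We may assume $z\ge w$. The event is that $\sum_k a_kH(i-k)>c+z$. Put $Y_k=\min(a_kH(i-k),z)$. The chance that some term is truncated is at most $4w/z$. The sum of the $Y_k$ has mean at most $c$. Further,
$$\operatorname{Var}Y_k\le8wza_k,\qquad|\operatorname{Cov}(Y_k,Y_l)|\le3\eta4^na_ka_l\quad(k\ne l).$$
So the sum has variance at most $9wz$, and Chebyshev's inequality proves (C.1).

Now pass to the circle, putting $\gamma_1(x)=\gamma_0(\lfloor qx\rfloor)$. Write $x=(i+v)/q$ with $0\le v<1$. Then $\gamma_1(x-y)=\gamma_0(i+\lfloor v-qy\rfloor)$. For fixed $v$ and a probability $\nu$, it follows that $\gamma_1*\nu(x)$ is a sum of the kind in (C.1). So $\gamma_1$ satisfies (iii), by scaling.

Finally, let $\gamma$ be the convolution of $\gamma_1$ with the uniform distribution on a short arc. This is continuous and retains (i) and (iii). It satisfies (ii) if the arc is short enough. □

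**PROOF OF THEOREM 4.** In the location model with uniform prior, $Kg=\sigma*g$. If (3.2) holds and the integral converges, Lemma B.1 with $p=1$ and the trivial partition shows that $\sigma\ll\lambda$.

Suppose then that the integral diverges. We may assume $\psi\to0$, since otherwise it can be replaced by $1/\log(ey)$. We may also assume $\psi\le\frac12$. For $i\ge1$, let $w_i=2^{-i-1}$, and put
$$J_i=\{\text{integers } l\ge1:\ w_i<\psi(2\cdot3^{l+1})\le2w_i\},\qquad n_i=\min(\#J_i,2^i).$$
The $J_i$ are consecutive finite intervals, possibly empty. By hypothesis, $\sum w_i\,\#J_i=\infty$. Hence $\sum w_in_i=\infty$, while $w_in_i\le\frac12$.

Let $\gamma^{(i)}$ be given by Lemma C.1 for $w_i$ and $n_i$, with $\gamma^{(i)}=1$ if $n_i=0$. Define
$$\rho_0=1,\qquad\rho_i(x)=\rho_{i-1}(x)\,\gamma^{(i)}(M_ix).$$
For continuous $u$ and $v$ on the circle, $\int u(x)v(Mx)\,dx\to\int u\int v$ as the integer $M$ tends to infinity. So the integers $M_i$ can be chosen, in turn, so large that
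$$3^{n_i}|\rho_{i-1}(x)-\rho_{i-1}(x')|\le2^{-i}\quad\text{when }|x-x'|\le1/M_i, \tag{C.2}$$
$$\int\sqrt{\rho_i}\le(1-w_in_i/40)\int\sqrt{\rho_{i-1}}, \tag{C.3}$$
$$\Big|\int\rho_j^{-1/2}(\rho_i-\rho_{i-1})\Big|\le2^{-i-1}\quad\text{for }0\le j<i. \tag{C.4}$$
By (C.4) with $j=0$, the masses of the $\rho_i$ lie between $\frac12$ and $\frac32$. Let $\sigma_0$ be a weak limit point of the measures $\rho_i\lambda$.

*The limit is singular.* By (C.3), $\int\sqrt{\rho_j}\to0$. By (C.4), $\int\rho_j^{-1/2}\,d\sigma_0\le\int\sqrt{\rho_j}+2^{-j}$. Let $\sigma_0'$ be the Radon–Nikodym derivative of the absolutely continuous part of $\sigma_0$. By the Schwarz inequality,
$$\Big(\int\sqrt{\sigma_0'}\Big)^2\le\int\rho_j^{-1/2}\,d\sigma_0\cdot\int\sqrt{\rho_j}\to0 .$$

*One step of the product.* For any density $g$ and any $z>0$, we claim that
$$\lambda\{\rho_i*g>\rho_{i-1}*g+z+2^{-i}\}\le20w_i/z. \tag{C.5}$$
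Write $x=x_0+v/M_i$, with $x_0$ and $v$ independent and uniform on $[0,1)$. Then $x$ is uniform on the circle. By (C.2), $(\rho_i-\rho_{i-1})*g(x)$ is within $2^{-i}$ of
$$\int\big[\gamma^{(i)}(v+M_i(x_0-y))-1\big]\rho_{i-1}(x_0-y)\,g(y)\,dy .$$
For fixed $x_0$, this is $\gamma^{(i)}*\nu(v)-A$, where $\nu$ is a positive measure of mass $A=\rho_{i-1}*g(x_0)$. Apply (iii) in $v$, and then average over $x_0$. Since $A$ has mean at most $\frac32$, (C.5) follows.

*The tail bound.* Let $y>3$. Choose $l$ with $3^l<y\le3^{l+1}$, and $k$ with $l\in J_k$. Then $w_k\le\psi(2y)$. Also $n_1+\dots+n_{k-1}\le l-1$, so $\rho_{k-1}<y/3$.

For each $i\ge k$, apply (C.5) with $z_i=2^{-(i-k)/2}y/12$. Both $\sum z_i$ and $\sum2^{-i}$ are less than $y/3$. So $\rho_i*g\le y$ for all $i\ge k$, outside a set of measure at most
$$\sum_{i\ge k}20w_i/z_i\le Cw_k/y\le C\psi(2y)/y .$$
Along the subsequence defining $\sigma_0$, we have $\rho_i*g\to\sigma_0*g$ in $L^1$. This is clear for continuous $g$, and follows in general by approximation. Hence $\lambda\{\sigma_0*g>y\}\le C\psi(2y)/y$.

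Normalize $\sigma_0$ to get a probability $\sigma\le2\sigma_0$. Then (3.2) holds for $y>6$. For smaller $y$, enlarge $C$. □

**PROOF OF THEOREM 3.** Let $h_0=1$. By (3.1), there are $h_k\le\min(\frac12,h_{k-1}^2)$ with
$$\omega(h_k)\le4^{-k}h_k\log(1/h_k),\qquad k\ge1. \tag{C.6}$$
Put $\psi(y)=1/\log(1/h_k)$ for $h_{k-1}^{-1/2}\le y<h_k^{-1/2}$. Each of these intervals contributes at least $\frac14$ to $\int\psi(y)\,dy/y$. Let $\sigma$ be given by Theorem 4. It is not a point mass, since a point mass cannot satisfy (3.2) with $\psi\to0$. In this model $P=\lambda$ and $Kg=\sigma*g$.

Let $f$ be $C^{m-1,\omega}$ with compact support. Define $v_k=f^{h_k}-f^{h_{k-1}}$ as in Appendix A. Put $A_k=\omega(h_{k-1})$ and $B_k=\omega(h_k)/h_k$. By concavity, $\omega(h)/h$ is nonincreasing, so $A_k\le\omega(1)\le B_k$. Furthermore,
$$[v_k]_i\le CA_k\quad(i<m),\qquad[v_k]_m\le CB_k .$$
For the last bound, put one derivative on the kernel $\chi$; the resulting kernel has integral 0.

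Cover the support of $v_k$ by at most $CB_k/A_k$ cubes $I$ of side $(A_k/B_k)^{1/d}$. Let $H_I=\sum_{i\le m-d}G_{I,i}$. In (A.1), the only term of order $m$ carries the factor $|I|^d$. So $\int H_I\,d\mu\le C_1A_k$, and $H_I$ is at most $C_1A_k$ times a density.

Put $y_k=2^{-k}/(C_1A_k)$. By (C.6), $y_k\ge h_{k-1}^{-1/2}$ for large $k$. For such $k$, we have $B_k\psi(y_k)\le4^{-k}$, and (3.2) gives
$$P\{\max_IKH_I>2^{-k}\}\le C\,\frac{B_k}{A_k}\,\frac{\psi(y_k)}{y_k}\le C\,2^kB_k\,\psi(y_k)\le C2^{-k}.$$
By the Borel–Cantelli lemma, $\sum_k|v_k|_{m-d,x}<\infty$ for almost every $x$. Lemma A.2 completes the proof. □
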